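\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\bm{y}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Tracking Finite-State Stopping Times\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tracking problem of Niesen and Tchamkerten, a stopping time
$S\leq\kappa$ of a hidden process is to be followed by a stopping time $T$ of
an observed one. The object of interest is the least expected delay
$d(\alpha)$ compatible with false-alarm probability $\alpha$. Their algorithm
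takes time exponential in $\kappa$ in general. It takes polynomial time if the
process is i.i.d.\ and both $S$ and all the optimal rules are permutation
invariant.

We show that for every finite-state model, with any number of hidden states,
the whole curve $d$ can be approximated to relative accuracy $\varepsilon$ in
both coordinates by a randomized algorithm that runs in time polynomial in the
input length and $1/\varepsilon$. The algorithm also constructs stopping times
that achieve the approximation. The guarantee holds for all $\alpha\in[0,1]$
at once, including exponentially small $\alpha$ and $\alpha=0$. Removing the
slack from either coordinate is $\#$P-hard. For i.i.d.\ processes and
permutation invariant $S$, we also compute $d$ exactly in polynomial time, with
no assumption on the optimal rules.
\end{abstract}

\begin{IEEEkeywords}
Approximation algorithm, hidden Markov model, quickest detection, rare events,
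sequential analysis
\end{IEEEkeywords}

\section{Problem Statement}
\label{sec:intro}

Consider a process $\{(X_i,Y_i)\}_{i\geq1}$ over finite alphabets $\mc{X}$ and
$\mc{Y}$, and a stopping time (s.t.) $S\leq\kappa$ of the $X_i$'s. An observer
who knows the model sees only the $Y_i$'s. The tracking stopping time (TST)
problem of Niesen and Tchamkerten~\cite{NT} asks for
\begin{equation*}
  d(\alpha)\defeq\min_{T:\,\Pp(T<S)\leq\alpha}\E(T-S)^+,
  \qquad \alpha\in[0,1],
\end{equation*}
and for a minimizer, where $T$ ranges over the possibly randomized s.t.'s of
the $Y_i$'s.

The main result of~\cite{NT} is an algorithm that finds $d$ in time
$\exp(O(\kappa))$. The time drops to a polynomial in $\kappa$ if the pairs
$(X_i,Y_i)$ are i.i.d., $S$ is permutation invariant, and so are all the s.t.'s
that the algorithm produces~\cite[Corollary~10]{NT}. The authors ask for more
explicit conditions, and expect that these would be very restrictive. We show
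that, once an arbitrarily small relative error is allowed, the following
condition suffices.

A TST problem is \emph{finite-state} if there is a process
$Q_0=1,Q_1,\ldots,Q_\kappa$ on $\{1,\ldots,m\}$ with
\begin{equation*}
  \Pp(Q_n=q,\,Y_n=\gamma\mid Q_0,\ldots,Q_{n-1},Y^{n-1})
  =M_{n,\gamma}(Q_{n-1},q),
\end{equation*}
and $S$ is the time at which this process enters an absorbing set
$F\not\ni1$. The input consists of $F$ and the matrices $M_{n,\gamma}$, whose
entries are rationals written in binary. We denote its length by $N$, so that
$\kappa,m,|\mc{Y}|\leq N$. No stationarity, mixing or positivity is assumed.

\begin{example}{\bf Monitoring}

Let the pairs $(X_i,Y_i)$ be i.i.d.\ or Markov, and let $S$ be decided by an
automaton that reads the $X_i$'s. For instance, $S$ may be the first occurrence
of a pattern, or the first passage time of a random walk with bounded integer
steps of either sign. Such s.t.'s are in general not permutation invariant, but
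the problem is finite-state. For first passage times of Gaussian random walks,
Burnashev and Tchamkerten~\cite{BT1,BT2} found rules that are asymptotically
optimal for moments of $|T-S|$.
\end{example}

\begin{example}{\bf Bayesian Change-Point Detection}
\label{eg:cp}

Let the observations follow one hidden Markov model before a random time $S$
and another one afterwards. This extension of Shiryaev's problem~\cite{Sh} is
finite-state for every bounded prior, even if the chance of a change depends on
the hidden state. Fuh and Tartakovsky~\cite{FT} give asymptotically optimal
rules as $\alpha\to0$ for a fixed model. The form of the optimal rule is
studied in~\cite{DG,FJM}. Numerical schemes with error bounds, such
as~\cite{SDN}, discretize the posterior law of the hidden state, and a grid of
given resolution on these laws has size exponential in $m$.
\end{example}

Our main result, Theorem~\ref{thm:main}, is a randomized algorithm that runs in
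time polynomial in $N$ and $1/\varepsilon$ and finds a curve $\hat d$ with
\begin{equation}
  \label{eq:main}
  d(\alpha)\leq\hat d(\alpha)\leq
  (1+\varepsilon)\,d\Big(\frac{\alpha}{1+\varepsilon}\Big)
  \qquad\text{for all }\alpha\in[0,1],
\end{equation}
together with s.t.'s that achieve $\hat d$.

The closest general algorithm is that of Goldberg and Chen~\cite{GC}. Given a
simulator, it solves any optimal stopping problem with costs in $[0,1]$ up to a
fixed additive error, in time polynomial in the horizon. An additive error,
even an inverse polynomial one, does not resolve exponentially small
false-alarm probabilities. In fact, access to a simulator cannot
give~\eqref{eq:main} in polynomial time unless $\mathrm{NP}=\mathrm{RP}$
(Theorem~\ref{thm:hard}). Relative approximations for finite-state models are
known for some quantities that involve no sequential decision. Arenas et
al.~\cite{ACJR} count the words accepted by a nondeterministic automaton, which
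is a special case of~\eqref{eq:main} at the single point $\alpha=0$.
Bhattacharyya et al.~\cite{BCFM} approximate the total variation distance
between weighted automata.

The proof starts from a property of tracking that general stopping problems
lack. Up to a factor $\kappa$, the optimal cost from any history equals a sum
of Bayes risks of fixed-sample tests. We compress this sum into a short formula
and use the formula to change the law of the observations. Under the new law
all costs lie in $[0,1]$ and all optimal values are at least $1/(3\kappa)$, so
that no rare events remain.

Section~\ref{sec:opt} contains the comparison with fixed-sample tests.
Section~\ref{sec:alg} gives the algorithm, two extensions, and the hardness
results. Section~\ref{sec:perm} removes the assumption on the optimal rules
from~\cite[Corollary~10]{NT}. Two sampling lemmas are proved in the appendices.

\section{The Optimization Problem}
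\label{sec:opt}

We may restrict attention to $T\leq\kappa$. We also allow $T=0$, which is never
better than $T=1$. As in~\cite{NT}, a non-randomized s.t.\ is a tree whose
nodes are words over $\mc{Y}$, with root $\emptyset$, leaves $\mc{L}(T)$ and
intermediate nodes $\mc{I}(T)$. For a word $\y$ of length $n$, let
\begin{equation*}
  w(\y)\defeq\big(\Pp(Y^n=\y,\,Q_n=q)\big)_{q=1}^m .
\end{equation*}
These row vectors satisfy $w(\y\gamma)=w(\y)M_{n+1,\gamma}$. Put
\begin{equation*}
  a(\y)\defeq\Pp(Y^n=\y,\,S>n),\qquad s(\y)\defeq\Pp(Y^n=\y,\,S\leq n).
\end{equation*}
Both are linear forms in $w(\y)$ with nonnegative coefficients, and
\begin{equation}
  \label{eq:mono}
  \sum_{\gamma\in\mc{Y}}a(\y\gamma)\leq a(\y),
  \qquad a(\y)=0\text{ at depth }\kappa .
\end{equation}
Since $(T-S)^+$ counts the $n<T$ with $S\leq n$,
\begin{equation*}
  A(T)\defeq\Pp(T<S)=\sum_{\y\in\mc{L}(T)}a(\y),\qquad
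  D(T)\defeq\E(T-S)^+=\sum_{\y\in\mc{I}(T)}s(\y).
\end{equation*}
The product of all denominators in the input is at most $2^N$. Hence the
entries of $w(\y)$, and the numbers $A(T)$ and $D(T)$ for non-randomized $T$,
are either zero or at least $2^{-N}$.

A randomized s.t.\ is a mixture of non-randomized ones. Thus $d$ is the lower
boundary of
\begin{equation*}
  \mc{K}\defeq\mathrm{conv}\{(A(T),D(T)):T\text{ non-randomized}\}
  +\mathbb{R}_+^2 .
\end{equation*}
For $\lambda>0$, let $\varphi(\lambda)\defeq\min_T\{D(T)+\lambda A(T)\}$. The
function $\varphi(\lambda)$ is nondecreasing, $\varphi(\lambda)/\lambda$ is
nonincreasing, and $\varphi(\lambda)\leq\min\{\lambda,\kappa\}$. By backward
induction $\varphi(\lambda)=V(\emptyset)$, where $V=V_\lambda$ vanishes at
depth $\kappa$ and otherwise satisfies
\begin{equation}
  \label{eq:bellman}
  V(\y)=\min\Big\{\lambda a(\y),\ s(\y)+\sum_\gamma V(\y\gamma)\Big\}.
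\end{equation}

We compare $V$ with a quantity in which the minima are not nested. Let
\begin{equation*}
  u(\y)\defeq\min\{\lambda a(\y),s(\y)\},\qquad
  U(\y)\defeq u(\y)+\sum_\gamma U(\y\gamma),
\end{equation*}
with $U=0$ at depth $\kappa$. The sum of $u$ over all words of length $n$ is
the Bayes risk of testing $S\leq n$ against $S>n$ from $Y^n$, when the two
errors cost $1$ and $\lambda$.

\begin{lemma}
\label{thm:compare}
At every node, $V(\y)\leq U(\y)\leq\kappa V(\y)$. Moreover,
\eqref{eq:bellman} remains true if $s(\y)$ is replaced by $u(\y)$.
\end{lemma}
\begin{proof}
We show $V\leq U\leq(\kappa-n)V$ at depth $n$ by backward induction. At depth
$\kappa$ all terms vanish. Let $n<\kappa$. If $u(\y)=\lambda a(\y)$, then
$V(\y)\leq u(\y)\leq U(\y)$. Otherwise
$V(\y)\leq s(\y)+\sum_\gamma U(\y\gamma)=U(\y)$.

By~\eqref{eq:mono}, each of the depths $n,\ldots,\kappa-1$ contributes at most
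$\lambda a(\y)$ to $U(\y)$, so $U(\y)\leq(\kappa-n)\lambda a(\y)$. The
induction hypothesis gives
$U(\y)\leq s(\y)+(\kappa-n-1)\sum_\gamma V(\y\gamma)$. So $U(\y)$ is at most
$\kappa-n$ times each of the two terms in~\eqref{eq:bellman}.

Finally, if $u(\y)\neq s(\y)$, then $u(\y)=\lambda a(\y)<s(\y)$, and both
versions of the minimum equal $\lambda a(\y)$.
\end{proof}

\section{An Algorithm for Approximating $d(\alpha)$}
\label{sec:alg}

The trees of interest may have exponentially many nodes. To \emph{construct} a
non-randomized s.t.\ therefore means to output a deterministic program that,
given the observations so far, decides in polynomial time whether to stop.

\begin{theorem}
\label{thm:main}
There is a randomized algorithm that, given a finite-state TST problem and
$\varepsilon,\delta\in(0,1)$, runs in time polynomial in $N$, $1/\varepsilon$
and $\log(1/\delta)$, outputs a convex piecewise linear function $\hat d$, and
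constructs a list of non-randomized s.t.'s. With probability at least
$1-\delta$, both of the following hold.
\begin{enumerate}
\item The function $\hat d$ satisfies~\eqref{eq:main}.
\item For every $\alpha\in[0,1]$, a mixture $T$ of at most two s.t.'s in the
list, with weights read off from $\hat d$, satisfies $\Pp(T<S)\leq\alpha$ and
$\E(T-S)^+\leq\hat d(\alpha)$.
\end{enumerate}
\end{theorem}

The proof uses two sampling lemmas. The first shortens a sum of minima of
linear forms. It is an application of the sensitivity sampling of Langberg and
Schulman~\cite{LS}, with sensitivities bounded in the manner of Karp, Luby and
Madras~\cite{KLM}. The proof is in Appendix~\ref{app:sparse}.

\begin{lemma}
\label{thm:sparse}
Let $B(w)=\sum_{i=1}^I\min\{wf_i,wg_i\}$, where $f_i,g_i\in\mathbb{Q}_+^m$ are
column vectors, and let $\eta,\delta\in(0,1)$. Let $\mc{W}$ be a set of at most
$|\mc{Y}|^\kappa$ row vectors with entries in $\{0\}\cup[2^{-N},1]$. In
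polynomial time, and without access to $\mc{W}$, one can draw weights
$c_i\in\{0,1,\ldots,I\}$ with the following property. With probability at least
$1-\delta$, at most $O(m^2N\eta^{-2}\log(4|\mc{Y}|^\kappa/\delta))$ weights are
nonzero, and
\begin{equation*}
  \Big|\sum_i c_i\min\{wf_i,wg_i\}-B(w)\Big|\leq\eta B(w)
  \qquad\text{for all }w\in\mc{W}.
\end{equation*}
\end{lemma}

The second lemma concerns bounded costs and additive errors. For each fixed
$\sigma$, a bound polynomial in the horizon is due to Goldberg and
Chen~\cite{GC}. We need $\sigma$ of order $\varepsilon/\kappa$, and give a
proof that covers this range in Appendix~\ref{app:additive}.

\begin{lemma}
\label{thm:additive}
Let $W_0,\ldots,W_n$ be a Markov chain on a finite set, whose state includes
the time, and let $g$ be a cost with values in $[0,1]$. For a state $\omega$ at
time $t$, let $v(\omega)$ be the minimum of $\E(g(W_\tau)\mid W_t=\omega)$ over
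s.t.'s $t\leq\tau\leq n$. Then $v(\omega)$ can be estimated within $\sigma$,
with probability at least $1-\delta$, using a number of simulated transitions,
evaluations of $g$ and arithmetic operations that is polynomial in $n$,
$1/\sigma$ and $\log(1/\delta)$.
\end{lemma}

We now build the function that defines the change of measure. Alternating one
step of a recursion with a compression is a device used for total variation
distance in~\cite{FLL,BCFM}. Here we also bias each compression upwards, so
that the first inequality below holds exactly.

\begin{lemma}
\label{thm:guide}
Given a rational $\lambda>0$, one can construct in randomized polynomial time a
function $H\geq0$ on the nodes that vanishes at depth $\kappa$ and can be
evaluated in polynomial time. With probability at least $1-\delta$, every node
of depth less than $\kappa$ satisfies
\begin{equation}
  \label{eq:guide}
  H(\y)\geq u(\y)+\sum_\gamma H(\y\gamma),\qquad
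  V(\y)\leq H(\y)\leq3\kappa V(\y).
\end{equation}
\end{lemma}
\begin{proof}
Let $H_\kappa\defeq0$ and $\eta\defeq1/(2\kappa+1)$. For $n=\kappa-1,\ldots,0$,
form
\begin{equation*}
  B_n(w)\defeq\min\{\lambda w\bm{1}_{F^c},w\bm{1}_F\}
  +\sum_\gamma H_{n+1}(wM_{n+1,\gamma}).
\end{equation*}
If $H_{n+1}$ is a sum of minima of two nonnegative linear forms, then so is
$B_n$. Apply Lemma~\ref{thm:sparse} to $B_n$, with
$\mc{W}=\{w(\y):\y\in\mc{Y}^n\}$ and failure probability $\delta/\kappa$, and
abort if too many weights are nonzero. Let $H_n$ be the weighted sum divided by
$1-\eta$.

The bound on the number of terms of $H_n$ does not depend on the number of
terms of $H_{n+1}$. Each vector that occurs is an initial vector multiplied by
at most $\kappa$ input matrices and $2\kappa$ scalars of polynomial length. So
the construction takes polynomial time.

If all steps succeed, then $B_n\leq H_n\leq(1+1/\kappa)B_n$ on $\mc{W}$. Put
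$H(\y)\defeq H_n(w(\y))$ at depth $n$. The lower bound is the first inequality
in~\eqref{eq:guide}. By induction
$U\leq H\leq(1+1/\kappa)^\kappa U\leq3U$, and Lemma~\ref{thm:compare} gives the
rest.
\end{proof}

The next theorem solves the Lagrangian problem with relative error. Its running
time depends on $\lambda$ only through the length of $\lambda$ in binary.

\begin{theorem}
\label{thm:lagrange}
Let $\lambda>0$ be rational and $\eta,\delta\in(0,1)$. In time polynomial in
$N$, the length of $\lambda$, $1/\eta$ and $\log(1/\delta)$, one can construct
a non-randomized s.t.\ $T$ and numbers $\hat A,\hat D$ such that, with
probability at least $1-\delta$,
\begin{equation*}
  A(T)\leq\hat A,\qquad D(T)\leq\hat D,\qquad
  \hat D+\lambda\hat A\leq(1+\eta)\varphi(\lambda).
\end{equation*}
\end{theorem}
\begin{proof}
Let $\beta\defeq\eta/5$. Take $H$ from Lemma~\ref{thm:guide} with failure
probability $\delta/3$, and assume~\eqref{eq:guide}.

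\emph{Change of measure.} Define a Markov chain on the nodes with $H>0$ and two
absorbing states. From $\y$ it moves to $\y\gamma$ with probability
$H(\y\gamma)/H(\y)$, to an absorbing state of cost $1$ with probability
$u(\y)/H(\y)$, and otherwise to an absorbing state of cost $0$. These are valid
probabilities by~\eqref{eq:guide}, and the chain is absorbed by time $\kappa$.
Stopping at $\y$ costs $g(\y)\defeq\min\{1,\lambda a(\y)/H(\y)\}$. The value
$v$ of this problem satisfies
\begin{equation*}
  H(\y)v(\y)=\min\Big\{H(\y),\ \lambda a(\y),\
  u(\y)+\sum_{\gamma:\,H(\y\gamma)>0}H(\y\gamma)v(\y\gamma)\Big\}.
\end{equation*}
Since $0\leq V\leq H$, the last claim of Lemma~\ref{thm:compare} and backward
induction give
\begin{equation*}
  v(\y)=V(\y)/H(\y)\geq1/(3\kappa).
\end{equation*}

\emph{Values.} Use Lemma~\ref{thm:additive} to estimate $v(\y)$ within
$\beta/(6\kappa)$, add $\beta/(6\kappa)$, and multiply by $H(\y)$. Call the
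result $\hat V(\y)$, and put $\hat V(\y)\defeq0$ if $H(\y)=0$. Unless the
estimate fails,
\begin{equation}
  \label{eq:vhat}
  V(\y)\leq\hat V(\y)\leq(1+\beta)V(\y).
\end{equation}
Take the failure probability to be $\delta/(3(\kappa+1)|\mc{Y}|^\kappa)$, whose
logarithm has polynomial size. Draw the random bits of the estimator once,
store them, and use the same bits at every node. Then $\hat V$ is computed by a
deterministic polynomial-time program. By the union bound, \eqref{eq:vhat}
holds at all nodes except with probability $\delta/3$.

\emph{The stopping time.} Let $T$ stop at $\y$ if $\y$ has depth $\kappa$ or
\begin{equation}
  \label{eq:rule}
  \lambda a(\y)\leq s(\y)+\sum_\gamma\hat V(\y\gamma).
\end{equation}
By~\eqref{eq:bellman} and~\eqref{eq:vhat}, we have
$V(\y)=s(\y)+\sum_\gamma V(\y\gamma)$ at every intermediate node, and
$\lambda a(\y)\leq(1+\beta)V(\y)$ at every leaf. Summing over the tree,
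\begin{equation*}
  D(T)+\lambda A(T)\leq(1+\beta)
  \Big(\sum_{\y\in\mc{I}(T)}s(\y)+\sum_{\y\in\mc{L}(T)}V(\y)\Big)
  =(1+\beta)\varphi(\lambda).
\end{equation*}

\emph{Its two costs.} If $H(\emptyset)=0$, then $A(T)=D(T)=0$ and we output
zeros. Otherwise run the chain from the root. It visits $\y$ with probability
$H(\y)/H(\emptyset)$. We have $\lambda a\leq2H$ on $\mc{L}(T)$ and $s\leq H$ on
$\mc{I}(T)$. Hence the sum of $\lambda a/H$ over the visited leaves lies in
$[0,2]$ and has mean $\lambda A(T)/H(\emptyset)$. Likewise, the sum of $s/H$
over the visited intermediate nodes lies in $[0,\kappa]$ and has mean
$D(T)/H(\emptyset)$.

By Hoeffding's inequality, polynomially many runs determine both means within
$\beta/(3\kappa)$, except with probability $\delta/3$. Add this margin and
multiply by $H(\emptyset)\leq3\kappa\varphi(\lambda)$. This gives upper bounds
$\lambda\hat A$ and $\hat D$, each of which exceeds its target by at most
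$2\beta\varphi(\lambda)$. Thus
$\hat D+\lambda\hat A\leq(1+5\beta)\varphi(\lambda)$.
\end{proof}

It remains to pass from weighted sums to the curve. This step follows the
approach to convex tradeoff curves of Diakonikolas and Yannakakis~\cite{DY}. We
may assume that $1/\varepsilon$ is an integer.

\begin{center}
\begin{minipage}{0.9\textwidth}
\rule{\textwidth}{0.5pt}\\
Algorithm: Approximate $d$ on $[0,1]$\\[-1.2ex]
\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Set $\eta=\varepsilon/3$ and $\lambda_i=2^{-N-2}(1+\eta)^i$ for
$i=0,\ldots,J$, where $J$ is the first index with
$\lambda_J\geq\kappa2^{N+2}$.
\item For each $i$, obtain $T_i,\hat A_i,\hat D_i$ from
Theorem~\ref{thm:lagrange} with parameters $\lambda_i$, $\eta$ and
$\delta/(J+1)$.
\item Reset $\hat D_0$ and $\hat A_J$ to zero.
\item Output the $T_i$ and the lower boundary $\hat d$ of
$\hat{\mc{K}}=\mathrm{conv}\{(\hat A_i,\hat D_i)\}_i+\mathbb{R}_+^2$.
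\end{enumerate}
\rule{\textwidth}{0.5pt}
\end{minipage}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $J=O(N/\varepsilon)$, and each $\lambda_i$ has polynomial length. So
the running time is polynomial. Assume that Step~2 succeeds for every $i$. Then
$D(T_0)\leq2\lambda_0<2^{-N}$ and $A(T_J)\leq2\kappa/\lambda_J<2^{-N}$, so both
are zero. The inequalities of Theorem~\ref{thm:lagrange} therefore survive
Step~3.

Each point $(\alpha,\hat d(\alpha))$ is coordinatewise at least a convex
combination of at most two points $(\hat A_i,\hat D_i)$. The same mixture of
the $T_i$ gives the second claim, and hence $d\leq\hat d$.

Next we check that
\begin{equation}
  \label{eq:support}
  \min_i\,(\hat D_i+\lambda\hat A_i)\leq(1+\eta)^2\varphi(\lambda)
  \leq(1+\varepsilon)\varphi(\lambda)\qquad\text{for all }\lambda>0.
\end{equation}
For $\lambda_{i-1}\leq\lambda\leq\lambda_i$, use index $i$ and
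$\varphi(\lambda_i)\leq(1+\eta)\varphi(\lambda)$. For $\lambda>\lambda_J$, use
$\hat A_J=0$ and $\varphi(\lambda_J)\leq\varphi(\lambda)$. For
$\lambda<\lambda_0$, use $\hat D_0=0$ and
$\varphi(\lambda_0)/\lambda_0\leq\varphi(\lambda)/\lambda$.

Suppose that a point of $(1+\varepsilon)\mc{K}$ lies outside $\hat{\mc{K}}$.
Then some linear form with nonnegative coefficients is strictly smaller at this
point than its minimum over $\hat{\mc{K}}$. Both coefficients are positive,
because $\hat{\mc{K}}$ meets both axes. This contradicts~\eqref{eq:support}.
Hence $(1+\varepsilon)\mc{K}\subset\hat{\mc{K}}$, which is the upper bound
in~\eqref{eq:main}.
\end{proof}

The assumption that $S$ is bounded can be dropped. The next corollary covers,
for instance, Example~\ref{eg:cp} with a geometric prior.

\begin{corollary}
\label{thm:unbounded}
Let the matrices not depend on $n$, let $S$ be unbounded, and suppose that the
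mean time to reach $F$ is at most $\mu$ from every state. Given $\alpha_0>0$,
the conclusions of Theorem~\ref{thm:main} can be obtained for all
$\alpha\in[\alpha_0,1]$ in time polynomial in the input length, $\mu$,
$1/\varepsilon$, $\log(1/\alpha_0)$ and $\log(1/\delta)$.
\end{corollary}
\begin{proof}
Let $\eta=\varepsilon/3$ and $\zeta=\eta\alpha_0/(1+\eta)$. Markov's inequality
and the Markov property give $\Pp(S>2\lceil\mu\rceil k)\leq2^{-k}$. So
$\Pp(S>\kappa)\leq\zeta$ for some $\kappa$ of polynomial size. Let $d_\kappa$
be the curve for $\min\{S,\kappa\}$. Replacing $T$ by $\min\{T,\kappa\}$ shows
that $d_\kappa\leq d$. Conversely, a s.t.\ $T\leq\kappa$ has the same delay in
the two problems, and its false-alarm probabilities differ by at most $\zeta$.
Apply Theorem~\ref{thm:main} to $d_\kappa$ with accuracy $\eta$, and put
$\hat d(\alpha)=\hat d_\kappa(\alpha-\zeta)$. The claim follows since
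$\alpha-\zeta\geq\alpha/(1+\eta)$.
\end{proof}

Other losses can be treated as well, among them the loss $|T-S|^p$, with
integer $p$, considered in~\cite{BT1,BT2}.

\begin{corollary}
\label{thm:loss}
Let $\ell(t,k)$ be a table of rational losses with $\ell(k,k)=0$, nonincreasing
in $t$ for $t\leq k$ and nondecreasing in $t$ for $t\geq k$. For finite-state
problems, $\min_T\E\,\ell(T,S)$ can be approximated within a factor
$1+\varepsilon$, and a s.t.\ within this factor can be constructed, with
probability at least $1-\delta$ and in time polynomial in the input length,
$1/\varepsilon$ and $\log(1/\delta)$.
\end{corollary}
\begin{proof}
Enlarge the state so that it stores $S$ after absorption. Take $\lambda=1$ and
redefine
\begin{align*}
  a(\y)&=\E\big(\ell(n,S);\ Y^n=\y,\ S>n\big),\\
  s(\y)&=\E\big(\ell(n+1,S)-\ell(n,S);\ Y^n=\y,\ S\leq n\big).
\end{align*}
Then $\E\,\ell(T,S)=\sum_{\mc{L}(T)}a+\sum_{\mc{I}(T)}s$. At each depth, $a$
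and $s$ are nonnegative linear forms in $w(\y)$, and~\eqref{eq:mono} holds.
Theorem~\ref{thm:lagrange} and its lemmas use nothing else about $a$ and $s$.
\end{proof}

\subsection{Lower Bounds on the Complexity}

The first two parts of the next theorem show that each factor $1+\varepsilon$
in~\eqref{eq:main} is needed. The third shows that a simulator cannot replace
the finite-state description. The fourth shows that
Theorem~\ref{thm:lagrange} does not extend to general stopping costs.

\begin{theorem}
\label{thm:hard}
Let $X_i=(B_i,Y_i)$, where all $B_i$ and $Y_i$ are independent fair bits.
\begin{enumerate}
\item For finite-state $S$, computing $d(0)$ is $\#$P-hard.
\item For finite-state $S$ and rational $\alpha$, deciding whether
$d(\alpha)=0$ is $\#$P-hard under Turing reductions.
\item For $S$ specified by a Boolean formula, it is NP-hard to distinguish
$d\equiv0$ from $d(2^{-\kappa-1})>0$, even if all posteriors
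$\Pp(S\leq n\mid Y^n)$ are computable in polynomial time.
\item If stopping incurs an arbitrary $\{0,1\}$-valued function of a finite
hidden state, it is NP-hard to decide whether the least expected cost is
positive.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a formula in disjunctive normal form with $n$ variables and, after
repeating terms, $2^k$ terms. Let $t=k+n$. Let $\Psi$ be the event that
$Y_{k+1},\ldots,Y_t$ satisfy the formula, and $E\subset\Psi$ the event that
they satisfy the term with index $B^k$. An automaton of polynomial size decides
$E$, and $\Pp(E)$ is easy to compute. Computing $\Pp(\Psi)$ is
$\#$P-hard~\cite{Va}. Given any observation in $\Psi$, the event $E$ has
positive probability.

1) Let $S=t+1$ on $E$, and $S=t$ otherwise. The earliest s.t.\ without false
alarms equals $t+1$ on $\Psi$ and $t$ elsewhere. So $d(0)=\Pp(\Psi)-\Pp(E)$.

2) Let $S=t$ on $E$, and $S=t+1$ otherwise. The latest s.t.\ without delay
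equals $t$ on $\Psi$ and $t+1$ elsewhere. So $d(\alpha)=0$ if and only if
$\alpha\geq\Pp(\Psi)-\Pp(E)$, and binary search recovers $\Pp(\Psi)$.

3) Given any formula in $n$ variables, let $S=n+1=\kappa$ if $B_1=1$ and $Y^n$
satisfies the formula, and $S=n$ otherwise. If the formula is unsatisfiable,
then $d\equiv0$. If it is satisfiable, zero delay forces $T\leq n$, and then
$\Pp(T<S)\geq2^{-n-1}$.

4) Take a formula in conjunctive normal form with $2^k$ clauses. Let $B^k$
select a clause, which is evaluated on $Y_{k+1},\ldots,Y_t$. The horizon is
$t+2^k$. Stopping by time $t$ costs $1$. Stopping at time $t+i$ costs $1$ if
clause $i$ is both selected and satisfied, and $0$ otherwise. Zero expected
cost is attainable exactly when every assignment violates some clause.
\end{proof}

\begin{remark}
In Part~1, replace the random term by a random run of a nondeterministic
automaton on $Y^t$. Then $d(0)+\Pp(E)$ is the fraction of words of length $t$
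that the automaton accepts. This is how Theorem~\ref{thm:main} contains the
counting result of~\cite{ACJR}.
\end{remark}

\section{Permutation Invariant Stopping Times}
\label{sec:perm}

Following~\cite{NT}, call $S$ \emph{permutation invariant} if
$\Pp(S\leq n\mid X^n=x^n)$ depends only on the composition of $x^n$. In this
section the alphabets are fixed, and $S$ is given by the table of these
probabilities. Corollary~10 of~\cite{NT} assumes that the optimal s.t.'s are
permutation invariant too. That assumption can fail.

\begin{example}
Let $X_i=(B_i,Y_i)$ as in Theorem~\ref{thm:hard}. Let $S$ be the first $i$ with
$B_i=Y_i=1$, truncated at $\kappa=3$, and let $\lambda=3/2$. Conditionally on
the node, the costs of stopping and of continuing optimally are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
node & $00$ & $01$, $10$ & $11$ & $0$ & $1$ & $\emptyset$\\ \hline
stop & $3/2$ & $3/4$ & $3/8$ & $3/2$ & $3/4$ & $3/2$\\
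continue & $0$ & $1/2$ & $3/4$ & $1/4$ & $15/16$ & $1/2$
\end{tabular}
\end{center}
The unique optimal s.t.\ equals $1$ if $Y^2=10$ and $3$ if $Y^2=01$. It is
not permutation invariant, although $S$ is.
\end{example}

The assumption is not needed, because $V$ is permutation invariant even when
the optimal tree is not.

\begin{theorem}
\label{thm:perm}
Let $\{(X_i,Y_i)\}_{i\geq1}$ be i.i.d.\ and let $S\leq\kappa$ be permutation
invariant. Put $C=\binom{\kappa+|\mc{Y}|}{|\mc{Y}|}$. Then $d$ has at most
$C+1$ break-points. They can be computed exactly, together with optimal s.t.'s,
by a deterministic algorithm in time polynomial in $\kappa$ and the input
length.
\end{theorem}
\begin{proof}
We have
$s(y^n)=\sum_{x^n}\Pp(S\leq n\mid X^n=x^n)\prod_i\Pp(X_i=x_i,Y_i=y_i)$. As
observed in~\cite{NT}, grouping the terms by joint composition shows that
$s(\y)$, and hence $a(\y)$, depends only on the composition of $\y$ and is
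computable in polynomial time. By~\eqref{eq:bellman}, the function
$\lambda\mapsto V_\lambda(\y)$ also depends only on the composition. There are
$C$ compositions of length at most $\kappa$.

For $\y$ of depth less than $\kappa$, consider
\begin{equation*}
  f_{\y}(\lambda)\defeq s(\y)+\sum_\gamma V_\lambda(\y\gamma)-\lambda a(\y).
\end{equation*}
This is a minimum of affine functions of $\lambda$, one for each nontrivial
tree rooted at $\y$. Their slopes are nonpositive by~\eqref{eq:mono}, and
$f_{\y}(0)\geq0$. Let $\lambda(\y)\defeq\sup\{\lambda\geq0:f_{\y}(\lambda)
\geq0\}$, with $\lambda(\y)\defeq\infty$ at depth $\kappa$. Stopping at $\y$ is
optimal exactly when $\lambda\leq\lambda(\y)$. By induction, every kink of
every function $\lambda\mapsto V_\lambda(\y)$ is one of these at most $C$
thresholds.

Backward induction over compositions therefore computes all these piecewise
linear functions in polynomial time. Their slopes and intercepts are sums of
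values of $a$ and $s$, so they have polynomial length. The affine pieces
$D+\lambda A$ of $\varphi$ correspond one to one to the vertices $(A,D)$ of
$\mc{K}$. For $\lambda$ interior to a piece, the s.t.\
$\min\{n:\lambda(Y^n)\geq\lambda\}$ attains the corresponding vertex.
\end{proof}

\section{Remarks}

Finite memory is an explicit condition under which the TST problem can be
solved in polynomial time to any inverse polynomial relative accuracy. By
Theorem~\ref{thm:hard}, an exact solution in this generality is $\#$P-hard.

The degree of the polynomial in Theorem~\ref{thm:main} is very large, mainly
because of Lemma~\ref{thm:additive}, and we make no claim that the algorithm is
practical. We also do not know whether randomness can be avoided. A
deterministic version would yield a deterministic approximation scheme for
counting the words accepted by a nondeterministic automaton.

\appendices

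\section{Proof of Lemma~\ref{thm:sparse}}
\label{app:sparse}

Write $b_i(w)=\min\{wf_i,wg_i\}$. For states $p,q$ and integers $|k|\leq N$,
put
\begin{equation*}
  b_i^{pqk}\defeq\min\{f_i(p),2^kg_i(q)\},\qquad
  \sigma_i\defeq2\sum_{p,q,k}\frac{b_i^{pqk}}{\sum_jb_j^{pqk}},
\end{equation*}
with $0/0=0$. Then $\sum_i\sigma_i\leq2m^2(2N+1)$. We claim that
\begin{equation}
  \label{eq:sens}
  b_i(w)\leq\sigma_iB(w)\qquad\text{for all }w\in\mc{W}.
\end{equation}
For $p,q$ with $w_p,w_q>0$, choose $k=k(p,q)$ with
$2^k\leq w_q/w_p<2^{k+1}$. Then $|k|\leq N$ and
\begin{equation*}
  w_pb_i^{pqk}\leq\min\{w_pf_i(p),w_qg_i(q)\}\leq2w_pb_i^{pqk}.
\end{equation*}
The middle term is at most $b_i(w)$, so $w_p\sum_jb_j^{pqk}\leq B(w)$. The
minimum of two nonnegative numbers is subadditive in each of them, so
$b_i(w)\leq2\sum_{p,q}w_pb_i^{pqk(p,q)}$, where the sum is over $w_p,w_q>0$.
These two bounds give~\eqref{eq:sens}.

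Let $L=\lceil3\eta^{-2}\ln(4|\mc{Y}|^\kappa/\delta)\rceil$. Let $\pi_i$ be the
smallest integer power of $2$ that is at least
$\min\{1,\max\{L\sigma_i,1/I\}\}$. Independently for each $i$, set
$c_i=1/\pi_i$ with probability $\pi_i$, and $c_i=0$ otherwise.

Fix $w\in\mc{W}$. The sum $\sum_ic_ib_i(w)$ has mean $B(w)$. Its terms with
$\pi_i=1$ are deterministic, and by~\eqref{eq:sens} the others lie in
$[0,B(w)/L]$. By Chernoff's bound, the sum deviates from its mean by more than
$\eta B(w)$ with probability at most
$2e^{-\eta^2L/3}\leq\delta/(2|\mc{Y}|^\kappa)$. The number of nonzero weights
has mean at most $\mu=4Lm^2(2N+1)+2$, and it exceeds $2\mu$ with probability at
most $e^{-\mu/3}\leq\delta/2$. The union bound completes the proof.\qed

\section{Proof of Lemma~\ref{thm:additive}}
\label{app:additive}

We construct a procedure $\mathrm{Est}(\omega,l)$ that returns $v(\omega)$
within $2^{-l}$ with probability at least $3/4$, at a cost polynomial in $n$
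and $2^l$. Taking medians then proves the lemma. For $l\leq0$ the procedure
returns $0$, and at time $n$ it returns $g(\omega)$.

The procedure alternates two reductions. One shortens the horizon to a power of
the range of the costs. The other shrinks this range by subtracting a
martingale, as in the dual method of Rogers~\cite{Ro} and of Haugh and
Kogan~\cite{HK}. The martingale is built from less accurate runs of the
procedure, in the spirit of multilevel Monte Carlo~\cite{Gi}. What remains is a
problem of constant size, to which we apply the random tree estimator of
Broadie and Glasserman~\cite{BG}.

Fix $\omega$ and $l\geq1$, and measure all costs in units of $2^{-l}$. Let
$v_0=v(\omega)$ and $G=g-v\geq0$. Add a state $\dagger$ with $G(\dagger)=0$. An
\emph{$(h,\rho,e)$-model} is a process with histories
$\mc{F}_0\subset\cdots\subset\mc{F}_h$ and adapted variables $W_t,Z_t,R_t$ such
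that
\begin{enumerate}
\item[(a)] $R$ is a submartingale with $R_0=v_0$ and $|R_t-v_0|\leq\rho$;
\item[(b)] $|Z_t-R_t-G(W_t)|\leq e$ for all $t$, and $G(W_h)=0$;
\item[(c)] $\min_\tau\E Z_\tau\leq v_0+e$, over s.t.'s $\tau\leq h$.
\end{enumerate}
The algorithm can read $W_t$ and $Z_t$ from the history, but not $R_t$. A
\emph{call} to the model draws a continuation, up to time $h$, of a given and
possibly empty history.

By (a) and (b), $\E Z_\tau\geq v_0-e$ for every $\tau$. So the minimum in (c)
is within $e$ of $v_0$. If $e\leq1\leq\rho$, then also
\begin{equation}
  \label{eq:range}
  Z_t\geq v_0-2\rho\quad\text{for all }t,\qquad Z_h\leq v_0+2\rho.
\end{equation}
The original chain started at $\omega$, with $Z_t=g(W_t)$ and $R_t=v(W_t)$, is
an $(h,2^l,0)$-model with $h\leq n$.

We will append to the history at time $t$ labels that are computed from this
history and fresh randomness. Such labels do not change the conditional law of
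the future of the unlabelled process. Hence martingales, submartingales and
s.t.'s keep these properties.

\subsection{Marking times}

Let $\zeta_0,\ldots,\zeta_h$ be adapted, with $\zeta_t\geq c$ for all $t$ and
$\zeta_h\leq c+\Delta$. Let $K$ be a positive integer, $\xi=\Delta/K$ and
$\bar\zeta_t=\lceil\zeta_t/\xi\rceil$. Call $t<h$ a \emph{record} if
$\bar\zeta_i>\bar\zeta_t$ for all $t<i\leq h$, and let
$p_t=\Pp(t\text{ is a record}\mid\mc{F}_t)$.

For each $t<h$, draw $K$ independent continuations of the history at time $t$,
and \emph{mark} $t$ if it is a record in at least one of them. Given
$\mc{F}_t$, this has probability $k_t=1-(1-p_t)^K$. Time $h$ is always marked.
Let $\nu_t$ be the first marked $i\geq t$ with $\bar\zeta_i\leq\bar\zeta_t$, or
$h$ if there is none.

\begin{lemma}
\label{thm:marks}
We have $\E\sum_{t<h}k_t\leq K^2$ and
$\E(\zeta_{\nu_t}\mid\mc{F}_t)\leq\zeta_t+2\xi$, where $\mc{F}_t$ does not
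include the marks.
\end{lemma}
\begin{proof}
The records of a path have distinct values of $\bar\zeta$, all in
$[\lceil c/\xi\rceil,\lceil c/\xi\rceil+K)$. So there are at most $K$ of them.
The first claim follows from $k_t\leq Kp_t$.

For $t\leq i<h$, let $E_i=\{\nu_t\geq i,\ \bar\zeta_i\leq\bar\zeta_t\}$.
Suppose that $\bar\zeta_{\nu_t}>\bar\zeta_t$, and let $i\geq t$ be the last
time with $\bar\zeta_i\leq\bar\zeta_t$. Then $i<h$, the event $E_i$ occurs, and
$i$ is an unmarked record. Given $\mc{F}_i$ and the earlier marks, being marked
and being a record are independent. Since $Kp(1-p)^K\leq1-(1-p)^K$,
\begin{align*}
  \Pp(\bar\zeta_{\nu_t}>\bar\zeta_t\mid\mc{F}_t)
  &\leq\sum_{i=t}^{h-1}\E\big(\bm{1}_{E_i}\,p_i(1-p_i)^K\mid\mc{F}_t\big)\\
  &\leq\frac1K\sum_{i=t}^{h-1}\E(\bm{1}_{E_i}k_i\mid\mc{F}_t)
  =\frac1K\,\Pp(\nu_t<h\mid\mc{F}_t)\leq\frac1K .
\end{align*}
On this event $\zeta_{\nu_t}-\zeta_t=\zeta_h-\zeta_t\leq\Delta$. Off it,
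$\zeta_{\nu_t}\leq\zeta_t+\xi$.
\end{proof}

\subsection{The two reductions}

Below, $r$ is an integer larger than a suitable absolute constant.

\begin{lemma}
\label{thm:shorten}
An $(h,r^{16},e)$-model with $e\leq1$ yields an
$(r^{54}+1,\,r^{16},\,e+12r^{-2})$-model. A call to the new model takes at most
$1+hr^{18}$ calls to the old one.
\end{lemma}
\begin{proof}
By~\eqref{eq:range} we may mark times with $\zeta=Z$, $\Delta=4r^{16}$ and
$K=r^{18}$, so that $\xi=4r^{-2}$. Append the marks to the history. Let
$t_0=0$. For $1\leq i\leq K^3$, let $t_i$ be the first marked time after
$t_{i-1}$, or $h$ if $t_{i-1}=h$. Let $t_{K^3+1}=h$. The new model is the old
one observed at these s.t.'s. Optional sampling gives (a), and (b) is
inherited.

Let $\tau$ be optimal in the old model. By Lemma~\ref{thm:marks},
$\E Z_{\nu_\tau}\leq v_0+e+2\xi$. In the new model, stop at the first
$t_i\geq\nu_\tau$. This time equals $\nu_\tau$ unless more than $K^3$ times
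before $h$ are marked, which has probability at most $1/K$. If it differs from
$\nu_\tau$, it equals $h$, and the cost rises by at most $\Delta$. So (c) holds
with $e+3\xi$.
\end{proof}

The second reduction uses an \emph{oracle} that returns $G$ at a given state
within $r$. It also estimates conditional expectations by sample averages. For
now we \emph{idealize} both: an oracle answer or an average that misses its
stated tolerance is replaced by the nearest value that meets it. We show at the
end that such a replacement is unlikely to occur at all.

\begin{lemma}
\label{thm:center}
With idealized oracle and averages, an $(h,r^{16},e)$-model with $e\leq1$
yields an $(h,\,r^{15},\,e+O(r^{-2}))$-model. For any integer $b\geq1$, this
can be arranged so that a call to the new model takes at most $b(hr)^{O(1)}$
calls to the old one, oracle queries and averages, and each average needs
replacing with probability at most $2\exp(-br)$. The implied constants are
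absolute.
\end{lemma}
\begin{proof}
Append to the history the label $\hat R_t=Z_t-\hat G(W_t)$, where $\hat G$ is
the oracle's answer. By (b), $|\hat R_t-R_t|\leq x\defeq2r$. Consider the marks
for $\zeta=\hat R$, $\Delta=4r^{16}$ and $K=r^5$, so that $\xi=4r^{11}$. These
marks are not added to the history. Let $\mu_t$ be the first marked time at or
after $t$, and put
\begin{equation*}
  P_t=\E(\hat R_{\mu_t}\mid\mc{F}_t),\qquad P_t'=\E(P_{t+1}\mid\mc{F}_t).
\end{equation*}
We have $t\leq\mu_t\leq\nu_t$, and $R$ is a submartingale. So
Lemma~\ref{thm:marks} gives $R_t-x\leq P_t\leq R_t+2\xi+3x$, and in particular
\begin{equation}
  \label{eq:close}
  |P_t-R_t|\leq3\xi .
\end{equation}
For $t<h$ we have $P_t=k_t\hat R_t+(1-k_t)P_t'$ and $P_t'\geq R_t-x$. Hence
$P_t'-P_t=k_t(P_t'-\hat R_t)\geq-2xk_t$, and
\begin{equation}
  \label{eq:neg}
  \E\sum_{t<h}(P_t'-P_t)^-\leq2xK^2=\xi .
\end{equation}

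Write $P_t-P_0=L_t+I_t$, where $L_t=\sum_{i<t}(P_{i+1}-P_i')$ is a martingale
and $I_t=\sum_{i<t}(P_i'-P_i)$. At each time $t$, estimate $P_t$ and $P_t'$
within $\beta/(2h)$, where $\beta=r^{-2}$, and append the estimates to the
history. They are averages of independent samples of $\hat R_{\mu_t}$ and
$\hat R_{\mu_{t+1}}$. One sample takes at most $1+hK$ calls, each with at most
$h+1$ oracle queries, and lies in an interval of length $\Delta$. Hoeffding's
inequality gives the claims about cost and replacement. At time $t$ we thus
know values $\tilde L_t$ and $\tilde I_{t+1}$ within $\beta$ of $L_t$ and
$I_{t+1}$.

Let $\theta$ be the first $t<h$ with $|\tilde I_{t+1}|>r^{14}$, or $h$ if there
is none. Define the new model by
\begin{align*}
  W_t^*&=W_t,& Z_t^*&=Z_t-\tilde L_t,\quad R_t^*=R_t-L_t
  &&\text{for }t\leq\theta,\\
  W_t^*&=\dagger,& Z_t^*&=R_t^*=\hat R_\theta-\tilde L_\theta+x+\beta
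  &&\text{for }t>\theta .
\end{align*}
If $\theta<h$, then $0\leq R^*_{\theta+1}-R^*_\theta\leq2x+2\beta$. So $R^*$ is
a submartingale. For $t\leq\theta$,
\begin{equation*}
  |R_t^*-v_0|=|(R_t-P_t)-(R_0-P_0)+I_t|\leq6\xi+r^{14}+\beta .
\end{equation*}
This gives (a) with $\rho=r^{15}$. Property (b) holds with $e+\beta$.

For (c), let $\tau$ be optimal in the old model. Then
$\E R_\tau\leq v_0+2e$. By~\eqref{eq:close} and~\eqref{eq:neg},
\begin{equation*}
  \E\sum_{t<\tau}|P_t'-P_t|\leq\E(P_\tau-P_0)+2\xi\leq2e+8\xi\leq9\xi .
\end{equation*}
On $\{\tau>\theta\}$ the sum is at least $r^{14}-\beta$. So
$\Pp(\tau>\theta)=O(r^{-3})$. Since $R-L$ is a submartingale and $R\leq Z+e$,
\begin{equation*}
  \E(R_\theta-L_\theta;\ \tau>\theta)\leq\E(Z_\tau-L_\tau+e;\ \tau>\theta).
\end{equation*}
Therefore
\begin{equation*}
  \E Z^*_\tau\leq\E(Z_\tau-L_\tau)+\beta+(2x+2\beta+e)\Pp(\tau>\theta)
  \leq v_0+e+O(r^{-2}).\qedhere
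\end{equation*}
\end{proof}

\subsection{The recursion}

Let $j_*\geq32$ be a large absolute constant. Put
\begin{equation*}
  j_1=\max\{j_*,\lceil l/16\rceil\},\qquad
  j_{i+1}=\max\{j_*,\lceil15j_i/16\rceil\},\qquad r_i=2^{j_i},
\end{equation*}
and let $k$ be the first index with $j_k=j_*$. Start from the original chain.
At stage $i<k$, apply Lemma~\ref{thm:shorten} and then Lemma~\ref{thm:center}
with $r=r_i$. At stage $k$, apply only Lemma~\ref{thm:shorten}. The ranges
match, because $2^l\leq r_1^{16}$ and $r_i^{15}\leq r_{i+1}^{16}$. The numbers
$j_1,\ldots,j_k$ are distinct. So the accumulated error $e$ is
$O(\sum_{j\geq j_*}4^{-j})$, which is at most $1/2$ when $j_*$ is large.

\emph{The last model.} Its horizon $h_*$ and range $\rho_*$ are constants. For
a history at time $h_*$, return $Z_{h_*}$. For a history at time $t<h_*$,
return the minimum of $Z_t$ and the mean of the values returned for $n_*$
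independent one-step continuations. Finally, average over $n_*$ initial
histories. By~\eqref{eq:range}, all returned values lie in an interval of
length $4\rho_*$. So each level adds at most $4\rho_*/\sqrt{n_*}$ to the mean
absolute error. For a large constant $n_*$, the result is within $1/2$ of
$\min_\tau\E Z_\tau$, and hence within $1$ of $v_0$, with probability at least
$7/8$. This takes a constant number $c_*$ of calls, which does not depend on
$b$.

\emph{Counting calls.} The horizon of the model that enters a stage $i\geq2$ is
$r_{i-1}^{54}+1\leq r_i^{60}$. So, for an absolute constant $c_1$, one call to
the output of stage $i$ involves at most $br_i^{c_1}$ oracle queries, averages
and calls to its input. At stage $1$ the number of calls to the input, and only
that number, has an extra factor $n$. Since $\lceil15j/16\rceil\leq31j/32$ for
$j\geq32$, we have $j_i+\cdots+j_k\leq33j_i$. There are at most $j_i$ stages
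from stage $i$ on. Thus the whole run makes at most
\begin{equation*}
  c_*\,b^{j_i}\,2^{33c_1j_i}
\end{equation*}
queries and averages at stage $i$. Fix the constant $b$ so large that
\begin{equation*}
  \sum_{j\geq j_*}c_*\,b^{j}\,2^{33c_1j}\cdot2\exp(-b2^j)\leq1/16 .
\end{equation*}
The count at stage $i$ is then at most $2^{c_2j_i}$, with $c_2$ absolute.

\emph{The oracle.} Answer a query at stage $i$ about a state
$\omega'\neq\dagger$ by $g(\omega')$ minus the median of $O(j_i)$ independent
runs of $\mathrm{Est}(\omega',l-j_i)$. By induction on $l$, the number of runs
can be chosen so that the error exceeds $r_i$ units with probability at most
$2^{-(c_2+1)j_i}$. In the idealized run, therefore, some oracle answer or
average is replaced with probability at most
$1/16+\sum_{j\geq j_*}2^{-j}\leq1/8$. The actual run makes no replacements, and
it coincides with the idealized run when none is needed. So it succeeds with
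probability at least $3/4$.

\emph{Cost.} Let $n_l$ be the largest total number of invocations of
$\mathrm{Est}$, recursive ones included, in a run with parameter $l$. For an
absolute constant $c_3$,
\begin{equation*}
  n_0=1,\qquad n_l\leq1+\sum_{j=1}^{l}2^{c_3j}\,n_{l-j}.
\end{equation*}
By induction $n_l\leq2^{(c_3+2)l}$. Apart from its recursive calls, each
invocation does work polynomial in $n$ and $2^l$. This proves
Lemma~\ref{thm:additive}.\qed

\begin{remark}
In Theorem~\ref{thm:lagrange} the costs and transition probabilities are
rationals of polynomial length. The procedure only adds, compares, rounds and
rescales by integers, so all its numbers keep polynomial length. Transitions
can be drawn from fair bits with an exponentially small error, which is
absorbed into $\delta$. The running times of Section~\ref{sec:alg} therefore
count bit operations.
\end{remark}

\end{document}
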